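# What Averages Out over a Trading Day? Intra-Day Volatility Dynamics from Two Daily Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which intra-day structure of a volatility process is lost when returns are aggregated to days. We consider square-root diffusions whose drift, mean reversion, leverage coefficient, and volatility of volatility are four unknown functions of the time of day. The volatility is never observed. We show that two such models give the same law to two consecutive daily returns if and only if they differ by a deterministic change of the intra-day clock. One daily return is not enough. When the leverage coefficient and the jump intensity are constant, as in the asymmetric realized GARCH-Itô model, the law of two returns determines the whole model, including the U-shape and the heavy-tailed jump distribution. We also give a consistent estimator. In a submodel where an $\ell$-smooth drift is the only unknown, the minimax rate for the U-shape is exactly $(\log n)^{-\ell-1}$.

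## 1 Introduction

Financial volatility has structure on two time scales. Across days, it clusters and rises after price declines. Within a day, it follows a U-shaped pattern (Andersen and Bollerslev, 1997). This pattern is usually studied with intra-day prices (Andersen et al., 2019; Christensen et al., 2018) or with short-dated options (Todorov and Zhang, 2024).

To connect the two scales, several diffusion models with a GARCH structure at the daily frequency have been developed (Kim and Wang, 2016; Song et al., 2021). In particular, Kim and Shin (2022) proposed the asymmetric realized GARCH-Itô (ARGI) model. It combines a drift that depends on the time of day, a linear leverage term, and heavy-tailed price jumps. The conditional mean of its daily total variation obeys a recursion with only four parameters. The authors conclude that intra-day structure is irrelevant to the low-frequency dynamics, provided that it averages out. This is all that their estimator needs, but it leaves a question: which intra-day structure does average out, if we look at the distribution of the daily data and not only at a conditional mean?

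The closest results come from spectral theory. Pitman and Yor (1982) expressed the laws of weighted integrals of squared Bessel processes through Sturm–Liouville equations. Using the inverse theory of Eckhardt and Kostenko (2016), Kwaśnicki (2019) proved that a shift-invariant diffusion in a half-plane is determined by its boundary trace. Through the Ray–Knight theorem, this can be read as a uniqueness theorem for a square-root volatility model with a known initial variance, no intercept in the drift, and no jumps. In option pricing, Kow and Kow (2026) identified a state-dependent volatility of volatility from prices indexed by the variance level. These results condition on the variance. In daily returns, however, the opening variance is latent, and its distribution depends on all the unknown functions.

In this paper, we answer the question for a nonnegative version of the ARGI dynamics in which the volatility coefficients are arbitrary functions of the time of day. For diffusions, the only structure that averages out is the intra-day clock, and two consecutive days already determine everything else. Constant leverage fixes the clock. In that case we also recover the jump distribution, assuming only a finite first moment. The main step removes the latent variance. We show that when the first argument of the joint characteristic function of two returns tends to infinity, the first correction term reveals the Weyl function of a canonical system. The Hamiltonian of this system is a rescaled covariance matrix of the variance and price shocks, so the uniqueness theorem of de Branges (1968) applies. A second limit separates the jumps from the drift. Finally, we measure the statistical cost of the recovery.

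We proceed as follows. Section 2 defines the model and the changes of clock. Section 3 states the identification and estimation results. Section 4 applies them to two ways of modeling the U-shape, and Section 5 concludes. All proofs are in the Appendix.

## 2 Periodic asymmetric Itô models

In the ARGI model, the instantaneous volatility satisfies, on the first day,
$$
d\sigma_t^2=\{2\gamma t(\omega_1+\sigma_0^2)-(\omega_2+\sigma_0^2)\}dt+\beta\sigma_t^2dt-\alpha\,dX_t+\varphi_t\,dW_t ,
$$
where $X_t$ is the log-price. Its solution can become negative (Kim and Shin, 2022, Remark 1), and a question about distributions requires a process that cannot. We therefore replace $\sigma_0^2$ in the drift by $\sigma_t^2$, make the intercept positive, take $\varphi_t$ proportional to $\sigma_t$, and let only downward jumps move the volatility. We also leave the dependence on the time of day unrestricted. This gives
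$$
dX_t=\mu\,dt+\sigma_t\,dB_t+J_t\,dL_t, \tag{2.1}
$$
$$
d\sigma_t^2=\{a(t)+\beta(t)\sigma_t^2\}dt-\alpha(t)\{\sigma_t\,dB_t-J_t^-\,dL_t\}+\nu(t)\sigma_t\,dW_t . \tag{2.2}
$$
Here $B$ and $W$ are Brownian motions, $L$ is a Poisson process with intensity $\lambda(t)$, the jump sizes are i.i.d. with law $F$, and $J^-=\max(-J,0)$. These sources of randomness are independent. The coefficients are given on $[0,1]$ and repeat every day, and their values at $0$ and $1$ may differ. Constant coefficients without jumps give the model of Heston (1993). We write
$$
\theta=(\mu,a,\beta,\alpha,\nu,\lambda,F),\qquad \xi=(\alpha^2+\nu^2)^{1/2},
$$
$$
R_n=X_n-X_{n-1},\qquad IV_n=\int_{n-1}^n\sigma_t^2dt,\qquad V_n=IV_n+\int_{n-1}^nJ_t^2\,dL_t .
$$

**Assumption 1.**

(a) The functions $a,\beta,\alpha,\nu,\lambda$ are Lipschitz on $[0,1]$, with $a>0$, $\xi>0$, and $\alpha,\nu,\lambda\ge0$.

(b) $\int_0^1\beta(t)dt<0$ and $E|J|<\infty$.

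A *change of clock* is a bijection $\phi$ of $[0,1]$ such that $\phi'>0$, $\phi''$ is Lipschitz, and $\phi'(0)=\phi'(1)$. It maps $\theta$ to the parameter $\theta^\phi$ with the same $\mu$ and $F$ and with
$$
a^\phi=(\phi')^2\,a\circ\phi,\qquad \beta^\phi=\phi'\,\beta\circ\phi+\frac{\phi''}{\phi'},\qquad (\alpha^\phi,\nu^\phi,\lambda^\phi)=\phi'\,(\alpha,\nu,\lambda)\circ\phi . \tag{2.3}
$$
The following proposition shows that a change of clock always averages out.

**Proposition 1.** *Under Assumption 1, (2.2) has a nonnegative solution, unique in law, for which $(\sigma_n^2)$ is stationary. Its intra-day pattern $U(t)=E\sigma_t^2$ is the periodic solution of*
$$
U'=a+\alpha\lambda EJ^-+\beta U. \tag{2.4}
$$
*For every change of clock $\phi$, the sequence $(R_n,IV_n,V_n)$ has the same law under $\theta$ and $\theta^\phi$.*

We always work with this stationary solution. By (2.4), every smooth positive periodic pattern can occur, even with constant $\alpha,\beta,\nu$, and $\lambda$. It suffices to take $\beta$ sufficiently negative and solve for $a$.

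## 3 Identification and estimation procedure

### 3.1 Identification up to the clock

We observe only daily returns. The following theorem is the converse of Proposition 1.

**Theorem 1.** *Let $\theta$ and $\tilde\theta$ satisfy Assumption 1.*

*(a) If $(R_1,R_2)$ has the same law under $\theta$ and $\tilde\theta$, then $(\tilde\alpha,\tilde\beta,\tilde\nu)=(\alpha^\phi,\beta^\phi,\nu^\phi)$ for some change of clock $\phi$.*

*(b) Suppose that neither model has jumps, and omit $\lambda$ and $F$ from the parameter. Then the following are equivalent:*

1. *$(R_1,R_2)$ has the same law under $\theta$ and $\tilde\theta$;*
2. *the whole sequence $(R_n,IV_n)$ has the same law under $\theta$ and $\tilde\theta$;*
3. *$\tilde\theta=\theta^\phi$ for some change of clock $\phi$.*

**Remark 1.** Theorem 1(b) shows that longer histories and daily realized measures add nothing to identification. Corollary 1 below shows that two days cannot be reduced to one. In part (a), the drift $a$, the intensity $\lambda$, and the jump law are unrestricted nuisance parameters. For example, the leverage correlation $-\alpha/\xi$ at the open and at the close is always identified.

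**Remark 2.** The proof is based on an explicit expansion. For imaginary $u$ and $v$, let $K(u,v)=\log Ee^{uR_1+vR_2}$ and write $\log E[e^{vR_2}\mid\sigma_1^2]=\Phi_1(v,0)+\Psi(v)\sigma_1^2$. We show that, as $s\to\infty$,
$$
K(is,v)-K(is,0)=\Phi_1(v,0)+\frac{2a(1)}{\nu(1)+i\alpha(1)}\,\frac{\Psi(v)}{s}+o(s^{-1}). \tag{3.1}
$$
Thus, the law of two returns reveals the conditional law of a return given the latent variance, up to the unit in which that variance is measured.

### 3.2 Identification under constant leverage

In the ARGI model, neither the leverage coefficient nor the jump intensity depends on the time of day. We now impose this structure.

**Assumption 2.** The coefficients $\alpha>0$ and $\lambda\ge0$ are constant, and $(\beta(1),\nu(1))\neq(0,0)$.

**Theorem 2.** *Among the parameters satisfying Assumptions 1 and 2, the law of $(R_1,R_2)$ determines the constants $\mu$ and $\alpha$, the functions $a$, $\beta$, and $\nu$, and the measure $\lambda F$ on $\mathbb R\setminus\{0\}$. Hence, it determines $U$ and the law of the continuous-time process $(X_t-X_0,\sigma_t^2)$.*

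**Remark 3.** Under constant leverage, therefore, nothing averages out. The jumps may have infinite variance, so the heavy tails considered by Kim and Shin (2022) are covered. The random fluctuation $\nu$ may vanish at the close or throughout the day. The condition on $(\beta(1),\nu(1))$ is used only to separate the jumps from the drift.

### 3.3 Estimation of the U-shape

Fix $M>1$. Let $\Theta$ consist of the parameters satisfying Assumptions 1 and 2 and the following bounds:

- $|\mu|$, $\alpha$, $\lambda$, $EJ^2$, and the sup norms and Lipschitz constants of $a,\beta,\nu$ are at most $M$;
- $\alpha$, $\min a$, $-\int_0^1\beta$, and $|\beta(1)|+\nu(1)$ are at least $1/M$.

Let $\varphi_\theta$ be the characteristic function of $(R_1,R_2)$, and let $\hat\varphi_n$ be the empirical characteristic function of the pairs $(R_j,R_{j+1})$, $j<n$. Following the parametric approach of Jiang and Knight (2002), we define
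$$
\hat\theta\in\arg\min_{\theta\in\Theta}\int_{\mathbb R^2}|\hat\varphi_n(y)-\varphi_\theta(y)|^2e^{-|y|^2}dy ,
$$
and we compute $\hat U$ from (2.4).

**Theorem 3.** *If the true parameter lies in $\Theta$, then $(\hat a,\hat\beta,\hat\alpha,\hat\nu,\hat U)$ converges to $(a,\beta,\alpha,\nu,U)$ uniformly on $[0,1]$, in probability.*

To obtain an exact rate, we consider the submodel in which $\alpha>0$ and $\beta<0$ are known constants and $\mu=\nu=\lambda=0$:
$$
\sigma_t^2=\sigma_{\lfloor t\rfloor}^2+\int_{\lfloor t\rfloor}^ta(y)dy+\beta\int_{\lfloor t\rfloor}^t\sigma_y^2dy-\alpha(X_t-X_{\lfloor t\rfloor}). \tag{3.2}
$$
For an integer $\ell\ge1$ and $M>\alpha^2$, let $\mathcal A_\ell$ be the set of positive 1-periodic $C^\ell$ functions with $\max_{0\le j\le\ell}\|a^{(j)}\|_\infty\le M$.

**Theorem 4.** *In the model (3.2), there are constants $c,C>0$ such that, for all large $n$,*
$$
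c(\log n)^{-\ell-1}\le\inf_{\hat U}\sup_{a\in\mathcal A_\ell}E\|\hat U-U\|_\infty\le C(\log n)^{-\ell-1},
$$
*where the infimum is over estimators based on $R_1,\dots,R_n$. The upper bound is attained by a truncated linear combination of the first $O(\log n)$ sample cumulants. The lower bound remains valid if $IV_1,\dots,IV_n$ and $\sigma_0^2,\dots,\sigma_n^2$ are also observed without error.*

**Remark 4.** Theorem 4 gives a precise sense in which averaging out is a good approximation. Although the U-shape is identified, accuracy $\varepsilon$ requires $\exp(c\,\varepsilon^{-1/(\ell+1)})$ days. The lower bound carries over to every model class that contains this submodel.

## 4 Two examples

### 4.1 A U-shape that averages out

Let $\varsigma>0$ have a Lipschitz derivative on $[0,1]$, with $\varsigma(0)=1$ and $\varsigma(1)=\gamma$. One choice is $1-t+\gamma t^2$, the weight of the opening variance in the ARGI model. With $\mu=\lambda=0$ and positive constants $\omega_*,\beta_*,\alpha_*$, let each day follow
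$$
\sigma_t^2=\varsigma(t)\Big\{\sigma_0^2+\omega_*\int_0^t\varsigma(y)dy+\beta_*\int_0^t\sigma_y^2dy-\alpha_*(X_t-X_0)\Big\}.
$$
This is (2.2) with $a=\omega_*\varsigma^2$, $\beta=\varsigma'/\varsigma+\beta_*\varsigma$, $\alpha=\alpha_*\varsigma$, and $\nu=0$. Assumption 1 holds when $\log\gamma+\beta_*\int_0^1\varsigma<0$. At integer times,
$$
\sigma_n^2=\gamma\omega_*+\gamma\sigma_{n-1}^2+\gamma\beta_*IV_n-\gamma\alpha_*R_n ,
$$
which is exactly the daily ARGI recursion.

Let $\tilde\varsigma$ have the same endpoints and integral as $\varsigma$, and define $\phi$ by $\int_0^{\phi(t)}\varsigma=\int_0^t\tilde\varsigma$. Then (2.3) turns the model with $\varsigma$ into the model with $\tilde\varsigma$. Thus, these patterns cannot be distinguished from daily data. This is possible because the leverage coefficient moves with the pattern.

### 4.2 A U-shape that does not

A common specification multiplies a stationary process by a periodic factor (Andersen and Bollerslev, 1997). Suppose that there are no jumps and
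$$
\sigma_t^2=U(t)Z_t,\qquad dZ_t=k(1-Z_t)dt+\sqrt{Z_t}\,(-\alpha_*dB_t+\nu_*dW_t). \tag{4.1}
$$
Here $k>0$, the constants $\alpha_*,\nu_*\ge0$ are not both zero, $U>0$ has a Lipschitz derivative on $[0,1]$, and $U(0)=U(1)$.

**Corollary 1.** *In the model (4.1), the law of $(R_1,R_2)$ determines $U$, $k$, $\alpha_*$, and $\nu_*$. When $\alpha_*=0$, the patterns $U(t)$ and $U(1-t)$ give the same law to $R_1$. Consequently, Theorem 1(b) fails if $(R_1,R_2)$ is replaced by $R_1$.*

## 5 Conclusions

In this paper, we determine what daily aggregation removes from a periodic square-root volatility diffusion: the intra-day clock, and nothing else. With the constant leverage and jump intensity of the ARGI model, the law of two daily returns identifies the whole process, including its jumps. The recovery is nevertheless logarithmically slow, so high-frequency data remain necessary in practice.

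Three issues are not settled here. Our results concern (2.2) and do not cover a drift that contains the lagged variance $\sigma_{\lfloor t\rfloor}^2$. When the jump intensity varies over the day, Theorem 1(a) applies, but we have not separated $\lambda(\cdot)$ from $a(\cdot)$. Finally, the matching upper bound in Theorem 4 is proved only when $a$ is the sole unknown. These are natural topics for further work.

## A Appendix

We denote by $C$ a generic positive constant. The variable $r\ge0$ measures time backward from the close. For a coefficient such as $a$, we write $a_r=a(1-r)$, with $a_0=a(1)$. Unless stated otherwise, $u$ and $v$ are imaginary and $\operatorname{Re}w\le0$. Put $u_r=u\mathbf 1_{\{r\le1\}}$, and let $\psi(r)=\psi(r;u,w)$ solve
$$
\dot\psi=\beta_r\psi+\tfrac12(u_r-\alpha_r\psi)^2+\tfrac12\nu_r^2\psi^2,\qquad\psi(0)=w. \tag{A.1}
$$
Define
$$
A=-\operatorname{Re}\psi,\quad P=\partial_w\psi,\quad \Psi(u)=\psi(1;u,0),\quad p_r=e^{\int_0^r\beta_ydy},\quad q_r=\tfrac12\int_0^r\xi_y^2p_y\,dy .
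$$
By Assumption 1, $p_r$ decays exponentially, and $q_r$ is bounded and strictly increasing. For $u=0$,
$$
\psi(r;0,w)=\frac{p_rw}{1-q_rw}. \tag{A.2}
$$

### A.1 Proof of Proposition 1

The last bound in the next lemma is a form of Weyl's nested-disk estimate.

**Lemma 1.** *The solution of (A.1) is global, with $A\ge0$, $|\psi(r)|\le C(|u|^2+|w|)p_r$, and $|P(r)|\le p_r$. Any solution with $A(r_0)>0$ satisfies*
$$
\int_{r_0}^\infty|P(r)|\,dr\le C\,\frac{|P(r_0)|}{A(r_0)} . \tag{A.3}
$$

**Proof of Lemma 1.** Taking real parts in (A.1) gives
$$
\dot A=\big(\beta_r-\tfrac12\xi_r^2A\big)A+\tfrac12\{\operatorname{Im}(u_r-\alpha_r\psi)\}^2+\tfrac12\nu_r^2(\operatorname{Im}\psi)^2 . \tag{A.4}
$$
Hence $A$ stays nonnegative, and it stays positive once it is positive. It follows that $d|\psi|/dr\le\beta_r|\psi|+|u_r|^2/2$, which gives global existence and the bound on $\psi$.

Next, $\dot P=(\beta_r-\alpha_ru_r+\xi_r^2\psi)P$, so $d\log|P|/dr=\beta_r-\xi_r^2A$ and $|P|\le p_r$. Together with (A.4), this yields
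$$
\frac d{dr}\frac{|P|}{A}\le-\tfrac12\xi_r^2|P| .
$$
Integrating and using $\min\xi>0$, we obtain (A.3). ∎

**Proof of Proposition 1.** Between jumps, (2.2) is a square-root equation with $a\ge0$. By the Yamada–Watanabe theorem, it has a unique nonnegative solution from every initial value. As usual for affine processes (Duffie et al., 2000), define
$$
\Phi_n(u,w)=\mu u+\int_0^n\Big\{a_r\psi(r)+\lambda_r\big(Ee^{u_rJ+\alpha_r\psi(r)J^-}-1\big)\Big\}dr,\qquad G=\Phi_\infty .
$$
Itô's formula gives
$$
E\big[e^{uR_n+w\sigma_n^2}\,\big|\,\mathcal F_0\big]=\exp\{\Phi_n(u,w)+\psi(n)\sigma_0^2\}, \tag{A.5}
$$
because the associated exponential local martingale has modulus at most one.

By Lemma 1, the right-hand side converges locally uniformly to $e^{G(u,w)}$, whatever the value of $\sigma_0^2$. Also, $G(0,w)=\Phi_1(0,w)+G(0,\psi(1;0,w))$. By Lévy's continuity theorem, $e^{G(0,w)}$ is therefore the transform of the unique invariant law. This law has a finite mean since $|G(0,w)|\le C|w|$. Taking expectations in (2.2) gives (2.4).

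Finally, extend $\phi$ by $\phi(t+1)=\phi(t)+1$, so that $\phi'$ is continuous. The pair
$$
X_{\phi(t)}+\mu\{t-\phi(t)\},\qquad \phi'(t)\sigma^2_{\phi(t)}
$$
is a stationary solution of (2.1)–(2.2) with parameter $\theta^\phi$. It has the same $R_n$, $IV_n$, and $V_n$ as the original pair. ∎

Under stationarity, $Ee^{uR_1+w\sigma_1^2}=e^{G(u,w)}$. Thus, (A.5) gives, for $j\ge1$,
$$
\log Ee^{uR_1+vR_{j+1}}=\Phi_j(v,0)+G\big(u,\psi(j;v,0)\big). \tag{A.6}
$$
For $j=1$, this is $K(u,v)=\Phi_1(v,0)+G(u,\Psi(v))$. As the continuous logarithm vanishing at the origin, $K$ is determined by the law of $(R_1,R_2)$.

### A.2 Proof of Theorem 1

**Lemma 2.** *Fix a real $\omega\le0$. As $s\to\infty$, uniformly for bounded $w$ with $\operatorname{Re}w\le0$,*
$$
s\,G_w(is,s\omega+w)\to\frac{2a(1)}{\nu(1)+i\alpha(1)-\xi(1)^2\omega},
$$
*where $G_w$ is the derivative of $G$ in its second argument.*

**Proof of Lemma 2.** By Lemma 1, we can differentiate under the integral:
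$$
G_w=\int_0^\infty b_rP(r)dr,\qquad b_r=a_r+\lambda_rE\big[\alpha_rJ^-e^{u_rJ+\alpha_r\psi(r)J^-}\big].
$$
We have $|b_r|\le C$. Since $ye^{-Ay}\le1/A$ for $y\ge0$, we also have $|b_r-a_r|\le C/A(r)$.

In the rest of this proof, $\alpha,\nu,\xi$ denote the values at the close, and $D=\nu+i\alpha-\xi^2\omega\ne0$. Let $f$ solve
$$
f''=\nu^2f/4,\qquad f(0)=1,\qquad 2f'(0)=i\alpha-\xi^2\omega .
$$
The function $\mathcal E=\operatorname{Re}(f'\bar f)$ satisfies $\mathcal E(0)\ge0$ and
$$
\mathcal E'=|f'|^2+\tfrac14\nu^2|f|^2\ge\tfrac18|2f'+\nu f|^2=\tfrac18|D|^2e^{\nu\tau}.
$$
Hence $\mathcal E(\tau)\ge|D|^2\tau/8$, and $f$ has no zeros on $[0,\infty)$. The function $\zeta=(i\alpha-2f'/f)/\xi^2$ solves
$$
\zeta'=\tfrac12(i-\alpha\zeta)^2+\tfrac12\nu^2\zeta^2,\qquad\zeta(0)=\omega,
$$
and $\operatorname{Re}\zeta=-2\mathcal E/(\xi^2|f|^2)<0$ for $\tau>0$.

This equation is the limit of (A.1) after the substitution $r=\tau/s$ and division of $\psi$ by $s$. By continuous dependence on coefficients and initial values,
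$$
\psi(\tau/s)/s\to\zeta(\tau),\qquad P(\tau/s)\to f(\tau)^{-2},
$$
uniformly for bounded $\tau$ and $w$. In particular, $A(\tau/s)\to\infty$ and $b_{\tau/s}\to a(1)$ for each $\tau>0$. For fixed $T$, dominated convergence and (A.3) give
$$
s\int_0^{T/s}b_rP\,dr\to a(1)\int_0^Tf^{-2}d\tau,\qquad
\limsup_{s\to\infty}\,s\int_{T/s}^\infty|b_rP|\,dr\le\frac C{\mathcal E(T)}\le\frac CT .
$$

Let $f_1(\tau)=2\sinh(\nu\tau/2)/\nu$, with $f_1(\tau)=\tau$ if $\nu=0$. Then $f=\cosh(\nu\tau/2)+f'(0)f_1$ and $(f_1/f)'=f^{-2}$. Therefore $\int_0^Tf^{-2}d\tau=f_1(T)/f(T)\to2/D$ as $T\to\infty$. ∎

We now state the uniqueness theorem of de Branges in the form of Remling (2018, Theorem 5.1). Let $H$ be a locally integrable, real, positive semidefinite $2\times2$ matrix function on $[0,\infty)$, with $\operatorname{tr}H>0$ and $\int_0^\infty\operatorname{tr}H=\infty$. For $\operatorname{Im}z>0$, the canonical system
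$$
\begin{pmatrix}0&-1\\1&0\end{pmatrix}Y'=-zHY
$$
has a nonzero solution with $\int_0^\infty Y^*HY<\infty$, unique up to a factor. Its Weyl function $m(z)=Y_1(0)/Y_2(0)$ is holomorphic, takes values in the closed upper half-plane of the Riemann sphere, and is unchanged by reparametrization of time. The theorem states that *$m$ determines $H$ almost everywhere under the normalization $\operatorname{tr}H=1$.*

**Proof of Theorem 1.** *Step 1: removing the latent variance.* By (A.6),
$$
K(is,v)-K(is,0)=\Phi_1(v,0)+\Psi(v)\int_0^1G_w\big(is,y\Psi(v)\big)dy .
$$
Lemma 2 with $\omega=0$ now gives (3.1). The two models have the same $K$, so $\tilde\Phi_1(v,0)=\Phi_1(v,0)$ and $\tilde\Psi=\kappa\Psi$ for some complex $\kappa\ne0$.

Let $g(t)=\exp\int_0^t\beta(y)dy$. By (A.1), $\Psi(v)=\frac12v^2\int_0^1g+O(|v|^3)$, and likewise for $\tilde\Psi$. Hence $\kappa>0$. Moreover, for small imaginary $v\neq0$, the values $\Psi(v)$ trace a nonconstant curve in the open left half-plane. By (A.6) and the identity theorem,
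$$
\tilde G(u,\kappa w)=G(u,w),\qquad\operatorname{Re}w\le0 . \tag{A.7}
$$
Differentiate (A.7) and apply Lemma 2 to both sides. With all coefficients evaluated at the close, we obtain, for every $\omega\le0$,
$$
\frac{\kappa\tilde a}{\tilde\nu+i\tilde\alpha-\kappa\tilde\xi^2\omega}=\frac{a}{\nu+i\alpha-\xi^2\omega}.
$$
These rational functions of $\omega$ have the same pole. Comparing its modulus gives
$$
\kappa\,\tilde\xi(1)=\xi(1). \tag{A.8}
$$

*Step 2: the canonical system.* Define
$$
H^\kappa(t)=\frac12\begin{pmatrix}\xi(t)^2/\{\kappa g(t)\}&-\alpha(t)\\-\alpha(t)&\kappa g(t)\end{pmatrix}\ \ (t\le1),\qquad
H^\kappa(t)=\begin{pmatrix}1&0\\0&0\end{pmatrix}\ \ (t>1).
$$
This matrix is positive semidefinite, since its determinant on $[0,1]$ is $\nu^2/4$. On $(1,\infty)$, the component $Y_1$ is constant, so the square-integrable solution has $Y_1(1)=0$. On $[0,1]$, the ratio $y=Y_1/Y_2$ therefore solves
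$$
y'=-\frac z2\Big(\kappa g-2\alpha y+\frac{\xi^2}{\kappa g}y^2\Big),\qquad y(1)=0 .
$$
For $z=is$ with $s>0$, (A.1) shows that the solution is $y(t)=\kappa g(t)\psi(1-t;z,0)/z$. Thus, the Weyl function of $H^\kappa$ equals $\kappa\Psi(z)/z$ on the positive imaginary axis.

Construct $\tilde H$ in the same way from $\tilde\theta$, with $\kappa$ replaced by one. Since $\tilde\Psi=\kappa\Psi$, the systems $\tilde H$ and $H^\kappa$ have the same Weyl function. Put $T(t)=\int_0^t\operatorname{tr}H^\kappa$ and $\tilde T(t)=\int_0^t\operatorname{tr}\tilde H$. By de Branges' theorem, the two Hamiltonians agree after reparametrization by $T$ and $\tilde T$. Their lower right entries are positive exactly up to $T(1)$ and $\tilde T(1)$, so these numbers are equal.

Hence $\phi=T^{-1}\circ\tilde T$ is an increasing $C^1$ diffeomorphism of $[0,1]$, and $\tilde H=\phi'\,H^\kappa\circ\phi$ there. Comparing entries and determinants gives
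$$
\tilde\alpha=\phi'\,\alpha\circ\phi,\qquad\tilde\nu=\phi'\,\nu\circ\phi,\qquad\tilde g=\kappa\phi'\,g\circ\phi .
$$
The last identity shows that $\phi\in C^2$ and $\kappa\phi'(0)=1$. Its logarithmic derivative gives $\tilde\beta=\beta^\phi$, so $\phi''$ is Lipschitz. The first two identities and (A.8) give $\kappa\phi'(1)=1$. Thus $\phi$ is a change of clock, which proves (a).

*Step 3: the drift.* In (b), Proposition 1 gives 3 ⇒ 2 ⇒ 1. Suppose that 1 holds. After replacing $\theta$ by $\theta^\phi$, the two models have the same $(\alpha,\beta,\nu)$ and hence the same $\psi$. Step 1 then gives $\kappa=1$ and $\tilde G=G$. Taking $u=0$ and using (A.2), we have
$$
\int_0^\infty(\tilde a_r-a_r)\frac{p_r}{1-q_rw}\,dr=0,\qquad w<0 . \tag{A.9}
$$
Expansion at $w=0$ gives $\int_0^\infty(\tilde a_r-a_r)p_rq_r^j\,dr=0$ for every $j\ge0$. Since $q_r$ is bounded and strictly increasing, the Weierstrass theorem implies $\tilde a=a$. Finally, $\tilde G=G$ gives $\tilde\mu=\mu$. ∎

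### A.3 Proof of Theorem 2

Let $\Lambda(z)=\lambda E[e^{-zJ^-}\mathbf 1_{\{J<0\}}]$. For $\operatorname{Re}z>0$ and $j\le3$, we have $|\Lambda^{(j)}(z)|\le C(\operatorname{Re}z)^{-j}$. A downward jump leaves $\sigma_t^2+\alpha X_t$ unchanged, so we take a limit in this direction.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. Put $(S,c)=(s,\nu(1)^2/(2\alpha))$ if $\nu(1)>0$, and $(S,c)=(\sqrt s,-i\beta(1))$ otherwise. For every real $z>0$,*
$$
\lim_{s\to\infty}S^2\,\frac{\partial^3}{\partial z^3}G\Big(is,\frac{is-z}{\alpha}\Big)=-\frac{\Lambda''(z)}c .
$$

**Proof of Lemma 3.** Put $\omega=z/S$ and $\zeta(\tau,\omega)=\{is-\alpha\psi(\tau/S)\}/S$. A prime on $\zeta$ denotes the derivative in $\tau$. By (A.1), $\zeta(0)=\omega$ and $\zeta'=c_0+c_1\zeta+c_2\zeta^2$, where, at $r=\tau/S$,
$$
c_0=\frac1{S^2}\Big(\frac{\nu_r^2s^2}{2\alpha}-i\beta_rs\Big),\qquad c_1=\frac1S\Big(\beta_r+\frac{i\nu_r^2s}\alpha\Big),\qquad c_2=-\frac{\xi_r^2}{2\alpha}.
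$$
These coefficients are bounded and Lipschitz in $\tau\in[0,1]$, uniformly in large $s$. When $\nu(1)=0$, this holds because $S\nu_{\tau/S}$ vanishes at zero and has the Lipschitz constant of $\nu$. In both cases, $c_0(0)\to c\ne0$.

Consequently, there is a small $\epsilon>0$ such that the following hold uniformly for large $s$, $\tau\le\epsilon$, and complex $|\omega|\le\epsilon$:

- $\zeta$ is holomorphic in $\omega$;
- $\zeta$, $\zeta'$, and the first three $\omega$-derivatives of $\zeta$ are bounded and Lipschitz in $\tau$;
- $|\zeta'-c|\le|c|/2$.

We claim that
$$
\operatorname{Re}\zeta(\tau,\omega)\ge(\omega+\tau^3)/C,\qquad0\le\omega,\tau\le\epsilon . \tag{A.10}
$$
If $\nu(1)>0$, this follows from $\operatorname{Re}\zeta'\ge c/2$. Otherwise, $|\operatorname{Im}\zeta|\ge|c|\tau/2$. Since $\operatorname{Re}\zeta=\alpha A/S\ge0$, (A.4) gives $(\operatorname{Re}\zeta)'\ge-C\operatorname{Re}\zeta+\alpha(\operatorname{Im}\zeta)^2/2$, and Gronwall's inequality proves the claim. By (A.10) at $\omega=0$ and the bound on $\zeta_\omega$, there is $\eta\in(0,\epsilon)$ such that $\operatorname{Re}\zeta(\epsilon,\omega)\ge\eta$ for all complex $|\omega|\le\eta$.

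Write $G(is,(is-z)/\alpha)=I_1(z)+I_2(z)$, where
$$
I_1(z)=\frac1S\int_0^\epsilon\Lambda\big(S\zeta(\tau,z/S)\big)d\tau
$$
comes from the downward jumps with $r\le\epsilon/S$.

First, consider $I_2$. On $r\le\epsilon/S$, it depends on $z$ only through $a_r\psi(r)$. For $|z|<\eta S$, the solution continues from $r=\epsilon/S$ with $A(\epsilon/S)\ge\eta S/\alpha$. Hence $I_2$ extends holomorphically to this disk. Since $P=\zeta_\omega$ is bounded on $[0,\epsilon/S]$, (A.3) gives
$$
|I_2'|\le C\int_0^\infty|P|\,dr\le C/S
$$
on the disk. Cauchy's estimate then gives $I_2'''(z)=O(S^{-3})$ for fixed $z$.

Next, consider $I_1$. We have
$$
S^2I_1'''(z)=\int_0^\epsilon\Big\{S\Lambda'''(S\zeta)\zeta_\omega^3+3\Lambda''(S\zeta)\zeta_\omega\zeta_{\omega\omega}+S^{-1}\Lambda'(S\zeta)\zeta_{\omega\omega\omega}\Big\}d\tau .
$$
By (A.10), $\operatorname{Re}(S\zeta)\ge(z+S\tau^3)/C$. Thus $\Lambda'(S\zeta)$ and $\Lambda''(S\zeta)$ are bounded and tend to zero for each $\tau>0$, so the last two terms vanish in the limit.

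For the first term, let $Q=\zeta_\omega^3/\zeta'$. It is uniformly bounded and Lipschitz, and $Q(0)\to1/c$. Integration by parts shows that the first term equals
$$
\big[Q\,\Lambda''(S\zeta)\big]_0^\epsilon-\int_0^\epsilon Q'\,\Lambda''(S\zeta)\,d\tau ,
$$
which converges to $-\Lambda''(z)/c$. ∎

**Proof of Theorem 2.** Suppose that two parameters give the same law to $(R_1,R_2)$. By Theorem 1(a), $\tilde\alpha=\phi'\alpha$. Hence $\phi'$ is constant and $\phi$ is the identity. The models therefore share $(\alpha,\beta,\nu)$, and (A.7) gives $\tilde G=G$.

By Lemma 3, $\tilde\Lambda''=\Lambda''$ on $(0,\infty)$. Uniqueness of Laplace transforms gives $\tilde\lambda\tilde F=\lambda F$ on $(-\infty,0)$. Therefore
$$
0=\tilde G-G=(\tilde\mu-\mu)u+\int_{(0,\infty)}(e^{ux}-1)(\tilde\lambda\tilde F-\lambda F)(dx)+\int_0^\infty(\tilde a_r-a_r)\psi(r)dr .
$$
At $u=0$ this is (A.9), so $\tilde a=a$. Uniqueness of the Lévy–Khintchine representation then identifies $\mu$ and the measure of upward jumps. ∎

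### A.4 Proof of Theorem 3

Give $\Theta$ the uniform topology for the coefficients and the weak topology for $F$. By the Arzelà–Ascoli and Prokhorov theorems, it is compact. The bound on $EJ^2$ makes $EJ^-$ continuous, so $U$ is continuous in $\theta$ by (2.4). By (A.6), Lemma 1, and dominated convergence, $\theta\mapsto\varphi_\theta$ is continuous into the weighted $L^2$ space.

Fix $y\in\mathbb R^2$. By (A.5), for $j\ge1$,
$$
E\big[e^{i(y_1R_{j+1}+y_2R_{j+2})}\,\big|\,\mathcal F_0\big]=\exp(d_j+w_j\sigma_0^2),
$$
where $d_j$ and $w_j$ have nonpositive real parts and $|w_j|\le Cp_j$. This variable differs from its mean by at most $Cp_j(\sigma_0^2+E\sigma_0^2)$. Thus, the summands of $\hat\varphi_n(y)$ have summable covariances, and $E|\hat\varphi_n(y)-\varphi_\theta(y)|^2\to0$.

By bounded convergence and the definition of $\hat\theta$,
$$
\|\varphi_{\hat\theta}-\varphi_\theta\|\le2\|\hat\varphi_n-\varphi_\theta\|\to0
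$$
in probability. By Theorem 2, every parameter with characteristic function $\varphi_\theta$ has the true $(a,\beta,\alpha,\nu,U)$. Compactness and continuity complete the proof. ∎

### A.5 Proof of Theorem 4

We use polynomial approximation for the upper bound and moment matching for the lower bound, a pairing familiar from Lepski et al. (1999). In the model (3.2), put
$$
b=-\beta/2,\qquad d=(b^2+\alpha bu)^{1/2},\qquad\eta(r)=b+\tfrac12\alpha u-\tfrac12\alpha^2\psi(r).
$$
For $r\le1$, (A.1) becomes $\dot\eta=d^2-\eta^2$, so
$$
\eta(r)=d\,\frac{1+\delta e^{-2dr}}{1-\delta e^{-2dr}},\qquad\delta=\frac{\eta(0)-d}{\eta(0)+d}. \tag{A.11}
$$
All constants below are uniform over $a\in\mathcal A_\ell$ and $t\in[0,1]$.

**Proof of the upper bound.** *Step 1: cumulants as moments.* Let $m_r(u)=\psi(r;u,0)/u$. For $0<r\le1$, Step 2 of the proof of Theorem 1 shows that $m_r$ is a positive multiple of the Weyl function of the system started at $1-r$. It is therefore meromorphic, real on the real axis, and maps the upper half-plane into itself. For $r>1$, (A.2) gives
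$$
\psi(r;u,0)=\frac{p_{r-1}\Psi(u)}{1-q_{r-1}\Psi(u)},\qquad-\frac1{m_r}=\frac1{p_{r-1}}\Big(-\frac1{m_1}+q_{r-1}u\Big), \tag{A.12}
$$
so $m_r$ has the same properties.

By (A.1) and (A.12), there is a disk $|u|\le u_0$, independent of $r$, on which $|\psi(r;u,0)|\le C|u|^2p_r$. The Herglotz representation of $z\mapsto-m_r(1/z)$ now gives
$$
\psi(r;u,0)=u^2\int\frac{\varrho_r(dx)}{1-ux}.
$$
Here $\varrho_r$ is a positive measure on $[-1/u_0,1/u_0]$ with mass at most $Cp_r$. Away from zero, it consists of atoms at the reciprocals of the poles. Put $\varrho=\int_0^\infty a_r\varrho_r\,dr$. Then $G(u,0)=u^2\int(1-ux)^{-1}\varrho(dx)$. Thus $R_1$ has an exponential moment, and its cumulants $k_j$ satisfy
$$
\frac{k_{j+2}}{(j+2)!}=\int x^j\varrho(dx),\qquad j\ge0. \tag{A.13}
$$

*Step 2: the pattern as an integral.* For real $u>0$ and $w=0$, we have $\eta(0)\ge d>0$, so $0\le\delta<1$. By (A.11), there is no positive pole for $r\le1$. Also $\eta(1)\le d\coth d$, so $\Psi(u)\to\infty$ as $u\to\infty$. Since $m_1(0)=0$ and $m_1'>0$ on $[0,\infty)$, we have $\Psi'>0$ on $(0,\infty)$.

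For $r>1$, (A.12) therefore has exactly one positive pole, $\Psi^{-1}(1/q_{r-1})$, and it is simple. Its reciprocal $x(r)$ is smooth with $x'>0$, and the mass $h(r)$ of the corresponding atom is smooth and positive. Hence the restriction of $\varrho$ to $(0,\infty)$ is the image of $a_rh(r)dr$, $r>1$, under $x(\cdot)$. In particular, $\varrho$ has a density with bounded $C^\ell$ norm on $[x(3/2),x(5)]$.

By (2.4), $U(t)=(1-e^\beta)^{-1}\int_0^1e^{\beta y}a(t-y)dy$. Thus $U(t)=\int\chi_t\,d\varrho$, where
$$
\chi_t(x(r))=\frac{e^{\beta(r-3+t)}}{(1-e^\beta)h(r)}\quad\text{for }3-t\le r\le4-t,
$$
and $\chi_t=0$ elsewhere. These functions are supported in $[x(2),x(4)]$ and have uniformly bounded variation.

*Step 3: approximation.* Substitute $x=2u_0^{-1}\cos\vartheta$, and view functions and measures as even and periodic in $\vartheta$. Let $\Omega$ be a smooth even function supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $S_N$ multiply the $j$-th Fourier coefficient by $\Omega(j/N)$. Its kernel is bounded by $CN(1+N|\vartheta|)^{-\ell-2}$ on $[-\pi,\pi]$. Then $S_N\chi_t=\sum_{j\le N}c_j(t)x^j$ is bounded by $C$ on a fixed interval, so $\sum_j|c_j(t)|\le C^N$.

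Using a smooth cutoff, split $\varrho$ into a part with a $C^\ell$ density $f$ and a part supported at a positive distance from $[x(2),x(4)]$. By the kernel bound, the second part contributes $O(N^{-\ell-1})$ to $\int(S_N\chi_t-\chi_t)d\varrho$. For the first part, let $f_1$ be a periodic primitive of $f$ minus its mean. Integration by parts and Jackson's theorem give
$$
\Big|\int\chi_t\,(S_Nf-f)\,d\vartheta\Big|\le C\|S_Nf_1-f_1\|_\infty\le CN^{-\ell-1}.
$$
By (A.13), we conclude that
$$
\Big|\sum_{j\le N}c_j(t)\frac{k_{j+2}}{(j+2)!}-U(t)\Big|\le CN^{-\ell-1}. \tag{A.14}
$$

*Step 4: sampling error.* The function $G$ is holomorphic and uniformly bounded near $(0,0)$, so (A.6) extends to small complex $u$ and $v$. With $w_j=\psi(j;v,0)=O(p_j)$, it gives
$$
\frac{Ee^{uR_1+vR_{j+1}}}{Ee^{uR_1}\,Ee^{vR_1}}=\exp\{G(u,w_j)-G(u,0)-G(0,w_j)\}=1+O(p_j).
$$
Taking $v=\bar u$, we see that the empirical moment generating function has variance $O(n^{-1})$ on a fixed disk around zero. By Cauchy's formula and Markov's inequality, its error on a smaller disk is uniformly at most $n^{-1/4}$, except with probability $O(n^{-1/2})$.

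On this event, we take logarithms and apply Cauchy's estimate. The sample cumulants then satisfy $|\hat k_j-k_j|/j!\le C^jn^{-1/4}$ for all $j\ge2$. Define $\hat U$ by inserting them into the sum in (A.14) and truncating to $[0,M/|\beta|]$. Its risk is at most $CN^{-\ell-1}+C^Nn^{-1/4}$. Choosing $N=\lfloor c\log n\rfloor$ with small $c$ proves the upper bound. ∎

**Proof of the lower bound.** *Step 1: analyticity in time.* Let $u$ and $w$ be imaginary. Then $\operatorname{Re}\eta(0)=b$, $\operatorname{Re}d\ge b$, and $|\arg d|<\pi/4$. Hence $|\eta(0)+d|\ge(|\eta(0)|+|d|)/3$ and $|\delta|\le3$.

We claim that, for some $\rho\in(0,1/8]$, the denominator in (A.11) is bounded away from zero at $r=1$ and on the complex disk $|r-1/2|\le2\rho$, uniformly in $(u,w)$. For large $|d|$, this follows from $\operatorname{Re}(dr)\ge|d|/10$. For bounded $|d|$, the pairs $(d,\delta)$ form a compact set once we add $\delta=1$, which corresponds to $w=\infty$. The denominator does not vanish on this set at $r=1/2$ or $r=1$. This follows from Lemma 1 for finite $w$, and from $\operatorname{Re}d>0$ for $\delta=1$. Continuity proves the claim.

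It follows that $\psi$ extends holomorphically to the disk, with $|\psi|\le C(1+|u|)$. On $|r-1/2|\le\rho$, it is within $C(1+|u|)2^{-N}$ of its Taylor polynomial of degree $N-1$. Furthermore,
$$
\exp\int_0^1\eta\,dr=\frac{\{\eta(0)+d\}e^d(1-\delta e^{-2d})}{2d},
$$
and $\operatorname{Re}\eta=b+\alpha^2A/2$. Thus, whenever $a\ge\alpha^2/2$,
$$
\big|e^{\Phi_1(u,w)}\big|=e^{-\int_0^1a_rA\,dr}\le\frac{C|d|e^{-\operatorname{Re}d}}{|\eta(0)|}. \tag{A.15}
$$
The right-hand side is square integrable in $(u,w)$, even after multiplication by $1+|u|$.

*Step 2: two hypotheses.* Let $N$ be even, $j=\ell+2$, and $x=(t-1/2)/\rho$. With $T_{N+2j}$ the Chebyshev polynomial, define on $[0,1]$, and extend periodically,
$$
\Delta(t)=\epsilon N^{-\ell-1}(1-x^2)^{j-1/2}\,T_{N+2j}(x)\,\mathbf 1_{\{|x|\le1\}} .
$$
By Chebyshev orthogonality, $\Delta$ is orthogonal on $[0,1]$ to all polynomials of degree below $N$. With $x=\cos\vartheta$, it is a multiple of $\sin^{2j-1}\vartheta\,\cos\{(N+2j)\vartheta\}$. Each derivative in $x$ costs a factor of at most $CN$ and at most two powers of $\sin\vartheta$. Hence $\Delta\in C^{\ell+1}$, with norm at most $C\epsilon$.

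Take $a\equiv\alpha^2$ and $\tilde a=a+\Delta'-\beta\Delta$. For a small fixed $\epsilon$, both lie in $\mathcal A_\ell$ and exceed $\alpha^2/2$. By (2.4), $\tilde U-U=\Delta$, so
$$
\|\tilde U-U\|_\infty\ge|\Delta(1/2)|=\epsilon N^{-\ell-1}.
$$
The difference $\tilde a-a$ is also orthogonal to polynomials of degree below $N$. Step 1 therefore gives $|\tilde\Phi_1-\Phi_1|\le C(1+|u|)2^{-N}$.

By (A.15) and Plancherel's theorem, the two densities of $(R_1,\sigma_1^2)$ given $\sigma_0^2=0$ are within $C2^{-N}$ in $L^2$. Their first moments are bounded. Splitting the plane at radius $2^{N/2}$ shows that their total variation distance is at most $C2^{-N/2}$. By (A.5), any other starting value convolves both laws with the same law, namely that of the model with $a=0$. The bound therefore holds for every starting value.

*Step 3: the whole sample.* By (A.2) and (A.5), the law of $\sigma_n^2$ started at $y$ is the convolution of the law started at zero with a law that has mass $e^{-yp_n/q_n}$ at zero. Thus, in either model, the invariant law is within $Cp_n$ in total variation of the law of $\sigma_n^2$ started at zero. Coupling the models day by day, we find that their invariant laws are within $Cn2^{-N/2}+Cp_n$ of each other.

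Coupling for $n$ further days gives a bound of the same order for the joint laws of $\sigma_0^2,\dots,\sigma_n^2$ and $R_1,\dots,R_n$. The integrated volatilities add no information, because
$$
\beta IV_i=\sigma_i^2-\sigma_{i-1}^2+\alpha R_i-\int_0^1a
$$
and $\int_0^1\tilde a=\int_0^1a$. With $N=2\lceil2\log_2n\rceil$, the total variation distance tends to zero. Le Cam's two-point inequality gives the lower bound. ∎

### A.6 Proof of Corollary 1

The model (4.1) is (2.2) with $a=kU$, $\beta=U'/U-k$, and $(\alpha,\nu)=\sqrt U(\alpha_*,\nu_*)$. It satisfies Assumption 1. Suppose that two such models give the same law to $(R_1,R_2)$. By Theorem 1(b), for some change of clock $\phi$, the processes $\tilde U(t)\tilde Z_t$ and $\phi'(t)U(\phi(t))Z_{\phi(t)}$ have the same law. Their correlations between times $0$ and $t$ are $e^{-\tilde kt}$ and $e^{-k\phi(t)}$. Hence $\phi$ is the identity, and the parameters coincide.

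If $\alpha_*=0$, then $R_1$ given $Z$ is normal with mean $\mu$ and variance $\int_0^1U(t)Z_t\,dt$. The stationary square-root diffusion $Z$ is reversible, so replacing $U(t)$ by $U(1-t)$ does not change the law of $R_1$. When $U$ is not symmetric, the first part and Proposition 1 show that these two models are not related by a change of clock. ∎
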